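# Forward–Backward Smoothing in Linear Space: Unbiased Checkpoint Compression and a Quasi-Linear Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing in a hidden Markov model is memory-intensive because it pairs forward and backward messages that are produced in opposite orders. For $S$ states and $N$ time steps, Binder, Murphy and Russell (1997) reduced the space to $O(S\log N)$ and raised the question of whether $O(S)$ space and linear time can be achieved together. For general models, checkpointing in $O(S)$ space needs $N^{1+\Omega(1)}$ steps. We answer the question affirmatively up to a polylogarithmic factor in time. With words of $O(w)$ bits, where $S,N\le 2^w$, our randomized algorithm outputs every posterior marginal to accuracy $2^{-w}$ using $O(S+w^2)$ words and $Nw^{O(1)}$ steps. It needs no mixing, invertibility or time-homogeneity assumption. The main tool comes from activation compression: an unbiased sketch can be very small when the linear operator that consumes it has small Frobenius norm. We choose these operators so that their squared norms telescope over the stack of checkpoints. The method also replays any contractive linear recurrence backward in constantly many state vectors.

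## 1 Introduction

Hidden Markov models (HMMs), dynamic Bayesian networks and conditional random fields are applied to long sequences and large state spaces. Filtering keeps a single vector of $S$ numbers. Smoothing, which underlies posterior decoding and training, must combine a forward and a backward message at each of $N$ times. The textbook algorithm therefore stores $SN$ numbers.

The standard remedy is to store a few checkpoints and recompute the rest. Binder et al. (1997) obtained $O(S\log N)$ space and $O(SN\log N)$ time in this way, for models whose steps cost $O(S)$. They also raised the possibility of an algorithm with $O(S)$ space and $O(SN)$ time.

However, checkpointing cannot come close to this goal. With $c$ checkpoints and $r$ repetitions of each step, it reverses at most $\binom{c+r}{c}$ steps (Griewank, 1992). Constant $c$ thus forces polynomial overhead, and polylogarithmic overhead forces $c=\Omega(\log N/\log\log N)$. Running the forward recursion backward also fails, since its steps may be singular or ill-conditioned. This leaves a basic question: *can every HMM be smoothed in the space of filtering and in nearly the same time?*

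Our starting point is the analysis of activation compression by Wei et al. (2026). They show that compressing the stored input of a linear operator leaves the backward signal intact. If the compression is unbiased, its only cost is a variance measured through the matrix that consumes the stored input. Forward messages are the activations of a chain of linear operators, so two questions arise: (i) do errors in a checkpoint propagate, and (ii) how much of a checkpoint must be stored?

We show that errors never grow in a norm defined by the posterior. For the second question, we reconstruct a checkpoint from two sources. Whatever the chain forgets quickly can be recomputed from the recent past. Whatever it preserves can be pulled back from a later message. Only the directions in between need an unbiased sketch. Each direction is in between at only a few time scales, so all checkpoints together cost as much as $O(1)$ uncompressed ones.

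Our contributions are as follows.

(i) We give a linear-space, quasi-linear-time smoothing algorithm for arbitrary HMMs (Theorem 3.7).

(ii) We obtain the same bounds for reversing contractive linear recurrences (Theorem 3.9).

(iii) We show that the overhead cannot be constant when the marginals are output in order (Proposition 3.10).

## 2 Related Work

**Checkpointing.** Logarithmic-space reversal was developed for differentiation by Griewank (1992), and for sequence models by Binder et al. (1997) and Grice et al. (1997). Andrew and Bilmes (2012) parallelized it. Kukreja et al. (2019) compress each checkpoint separately, which saves a constant factor at a fixed compression ratio. In all these methods, quasi-linear time requires memory for a growing number of state vectors.

**Linear-Space Methods.** Khreich et al. (2010) invert the transition matrix, which must be nonsingular. Miklós and Meyer (2005) perform Baum–Welch training in $O(S)$ space with one pass per parameter, so their overhead is the number of parameters. The recursion of Hirschberg (1975) produces a single path rather than all marginals. Maclaurin et al. (2015) reverse a dissipative recursion by storing the bits it loses, whose number grows with $N$. Louboutin and Herrmann (2021) use unbiased sketches for wave-equation gradients and obtain Monte Carlo accuracy. Our algorithm is general and accurate to word precision.

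**Techniques.** Our compressor combines CountSketch (Charikar et al., 2002) with stochastic quantization (Alistarh et al., 2017). Compressing residuals to obtain geometric convergence follows Mishchenko et al. (2019). Decoding with side information goes back to Wyner and Ziv (1976), and alternating forward runs with backward corrections resembles back-and-forth nudging (Auroux and Blum, 2005). Merging runs were used to simulate automata backward by Hopcroft and Ullman (1967), and to save Viterbi memory by Šrámek et al. (2007). The new ingredients are a checkpoint code whose length is a potential difference, and a schedule along which these differences telescope.

## 3 Theoretical Framework for Checkpoint Compression

This section states our results. Section 4 gives the algorithm, and Appendix A contains the proofs.

### 3.1 Smoothing Mechanism and Definitions

**Definition 3.1.** Let $w$ be an integer larger than an absolute constant, with $S,N\le2^w$. The input consists of $\alpha_0\in\mathbb R^S$ and $A_1,\dots,A_N\in\mathbb R^{S\times S}$, whose entries are $O(w)$-bit numbers in $\{0\}\cup[2^{-w},1]$. Put
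$$\alpha_t=A_t\alpha_{t-1},\qquad \beta_N=\mathbf 1/Z,\qquad \beta_{t-1}=A_t^\top\beta_t,\qquad \gamma_t=\alpha_t\odot\beta_t,$$
where $Z=\mathbf 1^\top\alpha_N$ is assumed positive. *Smoothing* is the task of outputting all $\gamma_t$.

For an HMM, $A_t(j,i)$ is a transition probability times an emission probability. The vector $\gamma_t$ is then the posterior law of the hidden state $X_t$.

The input is read-only, the output is write-only, and a word has $O(w)$ bits. A *step* scans the nonzero entries of one $A_t$ and costs $(\operatorname{nnz}A_t+S)w^{O(1)}$ bit operations. A *sweep* makes one step for each matrix in a time interval. "With high probability" means with probability at least $1-2^{-4w}$.

Adding a tiny constant to all entries has negligible effect (Appendix A.1), so from now on all entries are positive. Write $\Phi_{s,t}=A_t\cdots A_{s+1}$ and
$$D_t=\operatorname{diag}\sqrt{\beta_t/\alpha_t},\qquad \|v\|_t=\|D_tv\|,\qquad Q_{s,t}=D_t\Phi_{s,t}D_s^{-1}.$$
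Here $\|\cdot\|$ is the Euclidean or operator norm, and operations on vectors are entrywise. We fix
$$m=6w,\quad \theta=w^{-5},\quad \kappa=w^{-4},\quad d_{\max}=\Big\lfloor\frac{3w+2}{\log_2w}\Big\rfloor,\quad \eta_d=w^d2^{-5w}.$$
Then $(d_{\max}+3)\theta\le\kappa$, and $\eta_d\le2^{2-2w}$ for $d\le d_{\max}$.

**Definition 3.2.** For $0\le d\le d_{\max}$, a *depth-$d$ source* at time $s$ is a pair $(u,x)$ of vectors with $u>0$ and
$$\|\ln u-\ln\alpha_s\|_\infty\le(d+1)\theta,\qquad \|x-\alpha_s\|_s\le\eta_d.$$
For $t\ge s$ we write $u_t=\Phi_{s,t}u$ and $x_t=\Phi_{s,t}x$.

Thus $u$ is a coarse approximation on every state, and $x$ is a fine approximation on the states that matter for the posterior.

### 3.2 Error Propagation and Forgotten Information

**I. Do errors in a checkpoint propagate?** The recursion for $\beta_t$ never uses a stored forward message, so compression cannot corrupt it. The next lemma controls the forward direction.

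**Lemma 3.3.** *For $s\le t$ we have $\|Q_{s,t}\|\le1$. For every $v$ we have $\|\beta_t\odot v\|_1\le\|v\|_t$.*

A source therefore remains a source when it is advanced, and $x_t\odot\beta_t$ is within $\eta_d$ of $\gamma_t$ in $\ell_1$.

**II. How much of a checkpoint must be stored?** We measure what survives an interval in two ways. The first is
$$h(s,t)=\|Q_{s,t}\|_F^2 .$$
For the second, let every pair $(r,j)$ independently choose a parent $(r-1,i)$ with probability $A_r(j,i)\alpha_{r-1}(i)/\alpha_r(j)$. We call this the *genealogy* of $\alpha$. Let $n(s,t)$ be the expected number of distinct time-$s$ ancestors of the $S$ states at time $t$.

Both quantities lie in $[0,S]$, and neither increases when the interval is enlarged. For $s<t$, define
$$p(s,t)=w\Big(2-\frac{h(s,t)+n(s,t)}S\Big)+\log_2(t-s)\ \in[0,3w].$$
For intervals $I\subseteq J$, with $|[s,t]|=t-s$, it follows that
$$p(J)-p(I)\ \ge\ \max\Big\{\frac wS\big(h(I)-h(J)\big),\ \frac wS\big(n(I)-n(J)\big),\ \log_2\frac{|J|}{|I|}\Big\}.\tag{1}$$

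**Lemma 3.4.** *Suppose that a source at time $s$ and the vector $\beta_t$ are given. For any $I\subseteq[s,t]$, with high probability one can compute $\hat p(I)$ with $|\hat p(I)-p(I)|\le1$. This takes $O(w^3)$ sweeps of $[s,t]$ and $O(S)$ words.*

The following variance bound is the counterpart of Theorem 3.4 of Wei et al. (2026) for our compressor.

**Lemma 3.5.** *Let $e\in\mathbb R^S$, and let $q=O(S)$ be a power of two. There is an unbiased estimator $\hat e$ of $e$, described by $O(w)$ bits and a vector $a\in\mathbb Z^q$, such that $\mathbb E\|a\|^2\le5q$ and, for every fixed matrix $T$,*
$$\mathbb E\|T(\hat e-e)\|^2\le 3\|T\|_F^2\|e\|^2/q.$$

The estimator itself may be far from $e$. Only its image under $T$ has to be accurate.

### 3.3 Memory Bounds and Time Guarantees

A compressed checkpoint consists of a short *record* and a full-size *anchor*, which approximates a later forward message.

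**Theorem 3.6.** *Let $t_0<\dots<t_m<b$ and $1\le\Delta\le4w$ satisfy*
$$p(t_0,b)-p(t_{i-1},t_i)\le\Delta\qquad(1\le i\le m).$$
*Suppose that $\Delta$, $\beta_b$ and a depth-$d$ source at $t_0$ are given, with $d<d_{\max}$.*

*(a) With high probability, $O(w^2)$ sweeps of $[t_0,b]$ produce a record of $O(S(\Delta+\log w)+w^2)$ bits and an anchor of $O(Sw)$ bits. From these, a deterministic decoder computes a depth-$(d+1)$ source at $t_m$ in $O(w)$ sweeps.*

*(b) Let a second record and anchor be built from a depth-$(d+1)$ source, with right endpoint $b'\le b$. Given both records and the second anchor, the first anchor can be encoded losslessly in $O(S\log w)$ bits. Encoding and decoding it take $O(1)$ sweeps of $[b',b]$.*

*All these procedures use $O(S+w)$ words of workspace.*

By (b), a stack of checkpoints needs only one explicit anchor. Section 4 makes the values of $\Delta$ on the stack sum to $O(w)$, which gives our main result.

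**Theorem 3.7.** *There is a randomized algorithm that uses $O(S+w^2)$ words and $O(Nw^9)$ steps and outputs $\hat\gamma_N,\dots,\hat\gamma_0$. On every input, with probability at least $1-2^{-w}$, it satisfies $\|\hat\gamma_t-\gamma_t\|_1\le2^{-w}$ for all $t$.*

Take $w=\Theta(\log SN)$ and $S\ge w^2$, and let each $A_t$ have $O(S)$ nonzero entries. The bounds are then $O(S)$ space and $\tilde O(SN)$ time. A factored time slice is handled by treating each sparse factor as a step.

**Corollary 3.8.** *The posterior laws of all pairs $(X_t,X_{t+1})$ can be output within the same bounds. Hence the expected counts for a Baum–Welch iteration with $P$ parameters can be computed to additive error $O(N2^{-w})$ in $O(S+P+w^2)$ words and $O(Nw^9)$ steps.*

The method also applies to dissipative linear time stepping, where adjoint gradients need the states in reverse order.

**Theorem 3.9.** *Let $z_t=A_tz_{t-1}+f_t$ in $\mathbb R^S$, where the real matrices $A_t$ satisfy $\|A_t\|\le1$, and $\|z_t\|\le1$ for all $t$. Suppose that deterministic routines using $O(S)$ words return $z_0$ and $f_t$ to accuracy $2^{-cw}$, and $A_tv$ and $A_t^\top v$ to accuracy $2^{-cw}(1+\|v\|)$, for a large constant $c$. Then, with probability at least $1-2^{-w}$, one can output $z_N,\dots,z_0$ to Euclidean accuracy $2^{-w}$ using $O(S+w^2)$ words and $O(Nw^9)$ calls.*

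Finally, a counting argument in the style of Borodin and Cook (1982) shows that some overhead is necessary.

**Proposition 3.10.** *Let $S\ge2\log_2N$ and $\log_2N\le M\le N/10$. Suppose that an algorithm with $M$ bits of memory outputs the marginals in reverse order, all to accuracy $2^{-w}$, with probability at least $1/2$. Then it needs $\Omega(N\log N/\log M)$ steps in the worst case. The same holds for chronological order.*

For $S=w^2$ and $w=\Theta(\log N)$, linear space therefore forces overhead $\Omega(\log N/\log\log N)$. So for ordered output in linear space, the optimal worst-case overhead is $w^{\Theta(1)}$.

## 4 Smoothing with Compressed Checkpoints

A record is short when each of its $m$ blocks has nearly the same potential as its whole span. We therefore choose blocks of roughly equal potential and recurse on one further block of that kind.

Fix a left boundary $s$ and an integer $k$. A *$k$-jump* from time $r$ fails if $r=s$ or $\hat p(s,r)\le k$. Otherwise, binary search finds $r'\in[s,r)$ such that $\hat p(r',r)>k$, and either $r'+1=r$ or $\hat p(r'+1,r)\le k$. The search does not need the estimates to be monotone. When they are accurate,
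$$p(r',r)>k-1,\qquad\text{and}\qquad r'+1=r\ \text{ or }\ p(r'+1,r)\le k+1.\tag{2}$$

The algorithm computes $Z$ by one sweep and then calls $\mathrm{Smooth}(0,N,3w)$. It keeps the backward message for the next time to be output. The root call uses the source $(\alpha_0,\alpha_0)$. Every other call obtains its source, when needed, by decoding its record and advancing one step.

> **Smooth**$(s,b,k^*)$
>
> 1. Set $t\leftarrow b$.
> 2. While $t-s>m$:
>    - (a) Try $k=3w,3w-1,\dots,-2$ until $m+1$ successive $k$-jumps from $t$ succeed. Call the landing points $t_m>\dots>t_0$.
>    - (b) Build a record and an anchor for $t_0<\dots<t_m<t$, with $\Delta=k^*-k+2$.
>    - (c) Replace this call's anchor, if it has one, by its code from Theorem 3.6(b). Discard the decoded source.
>    - (d) Run $\mathrm{Smooth}(t_m+1,t,k)$ with the new record and anchor.
>    - (e) Restore this call's anchor, delete the new record and anchor, and set $t\leftarrow t_m$.
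> 3. For $r=t,\dots,s$, advance the source from $s$ to $r$ and output $x_r\odot\beta_r$.

Anchors are restored bit for bit. Approximation errors therefore accumulate only along the depth of the recursion, and not along the $N$ outputs.

## 5 Comparison and Analysis

Table 1 compares smoothing algorithms that apply to every model.

*Table 1: Space in words and time in steps, for $S\ge w^2$.*

| Method | Space | Steps |
|---|---|---|
| Store all messages | $O(SN)$ | $O(N)$ |
| Binder et al. (1997) | $O(S\log N)$ | $O(N\log N)$ |
| Binomial checkpointing, polylogarithmic overhead | $\Theta(S\log N/\log\log N)$ | $N\log^{O(1)}N$ |
| Binomial checkpointing, constant $c$ | $O(cS)$ | $\Theta(N^{1+1/c})$ |
| **Theorem 3.7** | $O(S)$ | $O(Nw^9)$ |

The improvement is asymptotic. We have not optimized the exponent $9$, we report no experiments, and we do not expect the algorithm to be competitive as written. Proposition 3.10 counts accesses to time slices and assumes ordered output. It does not rule out $O(SN)$ word operations, and it gives no superconstant overhead when $S=N^{\Omega(1)}$.

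## 6 Conclusion

We have shown that smoothing can be done in the space of filtering, up to an additive $O(w^2)$ words, with polylogarithmic time overhead. This answers the question of Binder, Murphy and Russell up to that overhead. The argument rests on linearity: a checkpoint needs an unbiased sketch only in the directions that are neither forgotten nor preserved at its time scale. The best exponent of the overhead remains open.

## Impact Statement

This work is theoretical, and we foresee no specific societal risk from it.

## References

- Alistarh, D., Grubic, D., Li, J., Tomioka, R., and Vojnovic, M. QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*, 2017.
- Andrew, G. and Bilmes, J. Memory-efficient inference in dynamic graphical models using multiple cores. *AISTATS*, 2012.
- Auroux, D. and Blum, J. Back and forth nudging algorithm for data assimilation problems. *C. R. Math.*, 2005.
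- Binder, J., Murphy, K., and Russell, S. Space-efficient inference in dynamic probabilistic networks. *IJCAI*, 1997.
- Borodin, A. and Cook, S. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.*, 1982.
- Charikar, M., Chen, K., and Farach-Colton, M. Finding frequent items in data streams. *ICALP*, 2002.
- Grice, J. A., Hughey, R., and Speck, D. Reduced space sequence alignment. *CABIOS*, 1997.
- Griewank, A. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. *Optim. Methods Softw.*, 1992.
- Hirschberg, D. S. A linear space algorithm for computing maximal common subsequences. *Commun. ACM*, 1975.
- Hopcroft, J. E. and Ullman, J. D. An approach to a unified theory of automata. *Bell Syst. Tech. J.*, 1967.
- Hutchinson, M. F. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Commun. Stat. Simul. Comput.*, 1989.
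- Khreich, W., Granger, E., Miri, A., and Sabourin, R. On the memory complexity of the forward–backward algorithm. *Pattern Recognit. Lett.*, 2010.
- Kukreja, N., Hückelheim, J., Louboutin, M., Hovland, P., and Gorman, G. Combining checkpointing and data compression to accelerate adjoint-based optimization problems. *Euro-Par*, 2019.
- Louboutin, M. and Herrmann, F. J. Ultra-low memory seismic inversion with randomized trace estimation. arXiv:2104.00794, 2021.
- Maclaurin, D., Duvenaud, D., and Adams, R. Gradient-based hyperparameter optimization through reversible learning. *ICML*, 2015.
- Miklós, I. and Meyer, I. M. A linear memory algorithm for Baum–Welch training. *BMC Bioinformatics*, 2005.
- Mishchenko, K., Gorbunov, E., Takáč, M., and Richtárik, P. Distributed learning with compressed gradient differences. arXiv:1901.09269, 2019.
- Reimer, D. Proof of the van den Berg–Kesten conjecture. *Combin. Probab. Comput.*, 2000.
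- Šrámek, R., Brejová, B., and Vinař, T. On-line Viterbi algorithm and its relationship to random walks. arXiv:0704.0062, 2007.
- Wei, W.-D., Fang, H.-B., Liu, Y.-D., Shi, J.-X., Kwok, J., and Li, Y.-F. Activation compression in LLMs: Theoretical analysis and efficient algorithm. arXiv:2605.01255, 2026.
- Wyner, A. and Ziv, J. The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. Inf. Theory*, 1976.

## A Proof

### A.1 Conventions

**Positivity.** Add $\tau=2^{-5w(N+1)}$ to every entry of $\alpha_0$ and of each $A_t$. There are at most $2^{w(N+1)}$ state paths, and each gains weight at most $2(N+1)\tau$. Since $Z\ge2^{-w(N+1)}$, the total gain is at most $2^{-2w}Z$. The posterior on paths thus changes by at most $2^{1-2w}$ in $\ell_1$. The added rank-one term costs $O(S)$ operations in a product. It costs $O(S\log S)$ operations, using prefix sums, when parents are sampled.

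**Codes.** For $u>0$, let $[u]$ be obtained by rounding each $\ln u(j)$ to the nearest multiple of $\theta$. A vector $a\in\mathbb Z^q$ with $\|a\|\le L\sqrt q$ can be stored in $O(q\log(2+L))$ bits. To do so, give each entry a self-delimiting code of length $O(\log(2+|a_j|))$ and apply concavity.

**Precision.** We write the proofs in exact arithmetic. The algorithm uses floating point with $cw$-bit mantissas and exponents. The exponent range suffices because $|\ln\alpha_t(j)|$ and $|\ln\beta_t(j)|$ are $O(wN^2)$.

A computed product $\Phi_{s,t}v$ has entrywise error at most $\epsilon\,\Phi_{s,t}|v|$, where $\epsilon=2^{-(c-O(1))w}$. For $v\ge0$ this is a relative error. For signed $v$, Lemma 3.3 bounds its $\|\cdot\|_t$-norm by $\epsilon\|v\|_s$. The same holds for transposed products in the dual norms $\|D_t^{-1}\cdot\|$.

Every signed vector below has norm $2^{O(w)}$, with a constant independent of $c$. For large $c$, these relative and norm errors are therefore below $2^{-20w}$ and are absorbed by the slack in our estimates. The sampling errors are negligible in total variation for the same reason. Decoders are deterministic, and encoders simulate them bit for bit.

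### A.2 Proof of Lemma 3.3

Let $P(j,i)=\beta_t(j)\Phi_{s,t}(j,i)\alpha_s(i)$. This is the posterior law of $(X_t,X_s)$, with marginals $\gamma_t$ and $\gamma_s$, and
$$Q_{s,t}(j,i)=\frac{P(j,i)}{\sqrt{\gamma_t(j)\gamma_s(i)}}.\tag{3}$$
Cauchy–Schwarz under $P$ gives $|f^\top Q_{s,t}g|\le\|f\|\|g\|$. Also,
$$\|\beta_t\odot v\|_1=\sum_j\sqrt{\gamma_t(j)}\,|(D_tv)(j)|\le\|v\|_t.\qquad\square$$

### A.3 Proof of Lemma 3.4

Let $I=[s',t']$.

**Step 1: Estimating $h$.** Define $\tilde Q$ like $Q_{s',t'}$, with $u$ in place of $\alpha$. Its entries are within a factor $e^{\pm\kappa}$ of those of $Q_{s',t'}$, and $\|\tilde Q\|\le e^\kappa$. For a random sign vector $g$, the variable $\|\tilde Qg\|^2$ lies in $[0,2S]$ and has mean $\|\tilde Q\|_F^2=h(I)\pm O(\kappa S)$ (Hutchinson, 1989). One sample takes $O(1)$ sweeps.

**Step 2: Estimating $n$.** We sample the genealogy of $u$ in one forward sweep, letting each state carry the label of its time-$s'$ ancestor. Let $Y$ be the number of distinct labels at $t'$, and put $n^u(I)=\mathbb E_uY$. We claim that
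$$|n^u(I)-n(I)|\le3\sqrt\kappa\,S.\tag{4}$$

Consider the forest formed by the lineages of the time-$t'$ states back to $s'$. Let $\varrho_r=u_r/\alpha_r$. The ratio of the probabilities of this forest under $u$ and under $\alpha$ is the product of $\varrho_{r-1}(i)/\varrho_r(j)$ over its edges $(r,j)\to(r-1,i)$. The forest is an edge-disjoint union of at most $S$ directed paths, and the product telescopes along each. So the ratio lies in $[e^{-2\kappa S},e^{2\kappa S}]$.

We use the inequality of Reimer (2000). On a finite product probability space, the probability that events $E_1,\dots,E_l$ are certified by pairwise disjoint sets of coordinates is at most $\prod_i\Pr(E_i)$.

Let $E_i$ be the event that label $i$ survives to $t'$. Lineages that end at different labels are vertex-disjoint. Hence $\Pr(\bigcap_{i\in F}E_i)\le\prod_{i\in F}\Pr(E_i)$ for every set $F$. Expanding $e^{\lambda Y}=\prod_i(1+(e^\lambda-1)\mathbf 1_{E_i})$ and using Jensen's inequality, we get for $\lambda>0$
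$$e^{\lambda n^u(I)}\le\mathbb E_ue^{\lambda Y}\le e^{2\kappa S}\,\mathbb E_\alpha e^{\lambda Y}\le\exp\big(2\kappa S+(e^\lambda-1)n(I)\big).$$
Take $\lambda=\sqrt\kappa$ and use $e^\lambda-1\le\lambda+\lambda^2$. This gives one side of (4), and exchanging $u$ and $\alpha$ gives the other.

**Step 3: Averaging.** By Hoeffding's inequality, $O(w^3)$ samples estimate both means within $S/(4w)$ with high probability. The resulting error in $p$ is at most $1/2+O(w\sqrt\kappa)\le1$. $\square$

### A.4 Proof of Lemma 3.5

Assume $e\ne0$. Draw a pairwise independent uniform hash $H:[S]\to[q]$ and, independently, four-wise independent signs $\sigma_i$. Their seeds have $O(w)$ bits. Let $\rho$ be the power of two with $\|e\|/2<\rho\sqrt q\le\|e\|$.

Put $c_l=\sum_{H(i)=l}\sigma_ie_i$. Round each $c_l/\rho$, independently and without bias, to an adjacent integer $a_l$. Set $\hat e_i=\sigma_i\rho\,a_{H(i)}$. Then $\mathbb E\hat e=e$ and $\mathbb E\|a\|^2\le\|e\|^2/\rho^2+q/4\le5q$.

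Before rounding, the error in coordinate $i$ is $\sum_{j\ne i}\mathbf 1[H(j)=H(i)]\sigma_i\sigma_je_j$. The covariance matrix of these errors is
$$\frac1q\big(\|e\|^2I+ee^\top-2\operatorname{diag}(e_i^2)\big)\preceq\frac{2\|e\|^2}qI.$$
This contributes at most $2\|T\|_F^2\|e\|^2/q$. Given $H$ and $\sigma$, the rounding errors are independent and centered. Writing $T_i$ for the columns of $T$, they add at most
$$\frac{\rho^2}4\,\mathbb E\sum_l\Big\|\sum_{H(i)=l}\sigma_iT_i\Big\|^2=\frac{\rho^2}4\|T\|_F^2\le\frac{\|T\|_F^2\|e\|^2}{4q}.\qquad\square$$

### A.5 Proof of Theorem 3.6

Write $\eta=\eta_d$. The record starts with $d$, $\Delta$ and the times $t_0,\dots,t_m,b$, which take $O(w^2)$ bits. The first half of the anchor is $\bar u=[u_b]$.

**Step 1: The coarse vector.** Sample the genealogy of $u$ on $[t_0,b]$. The time-$t_0$ ancestor of $(t,j)$ has law
$$K_t(j,i)=\Phi_{t_0,t}(j,i)\,u(i)/u_t(j).$$
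Let $\mathcal A$ and $\mathcal A'\subseteq\mathcal A$ be the sets of time-$t_0$ ancestors of the states at $t_1$ and at $b$, respectively. We require:

1. $\sum_{i\in\mathcal A}K_{t_1}(j,i)\ge2^{-3w}$ for every $j$;
2. $g(i):=\sum_jK_b(j,i)\ge2^{-3w}$ for every $i\in\mathcal A'$;
3. $|\mathcal A\setminus\mathcal A'|\le8S\Delta/w$.

A given $(t,j)$ has an ancestor $i$ with $K_t(j,i)<2^{-3w}$ with probability at most $S2^{-3w}$. So conditions 1 and 2 fail with total probability at most $2S^22^{-3w}\le1/4$. By (1) and (4),
$$\mathbb E|\mathcal A\setminus\mathcal A'|\le S\Delta/w+6S/w^2\le2S\Delta/w.$$
Hence condition 3 fails with probability at most $1/4$. All three conditions can be checked in $O(1)$ sweeps, and one of $O(w)$ trials succeeds with high probability.

The record stores $\mathcal A$ and $\mathcal A'$ as bit masks, and $\lfloor\log_2u(i)\rfloor$ for $i\in\mathcal A\setminus\mathcal A'$. This takes $O(S\Delta)$ bits. The decoder forms
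$$z(i)=\begin{cases}1/\big(\Phi_{t_0,b}^\top(1/\bar u)\big)(i),&i\in\mathcal A',\\ 2^{\lfloor\log_2u(i)\rfloor},&i\in\mathcal A\setminus\mathcal A',\\0,&\text{otherwise.}\end{cases}$$
On $\mathcal A'$ we have $z(i)=e^{\pm\theta}u(i)/g(i)$, with $2^{-3w}\le g(i)\le S$. So $z/u\in[2^{-w-1},2^{3w+1}]$ on all of $\mathcal A$. By condition 1,
$$\frac{(\Phi_{t_0,t_1}z)(j)}{u_{t_1}(j)}=\sum_{i\in\mathcal A}K_{t_1}(j,i)\frac{z(i)}{u(i)}\in[2^{-4w-1},2^{3w+1}].$$
The logarithms of $[\Phi_{t_0,t_1}z]$ and $[u_{t_1}]$ thus differ by $O(w/\theta)$ grid units in each entry. The record stores these differences in $O(S\log w)$ bits.

The decoder now knows $v_t=\Phi_{t_1,t}[u_{t_1}]$ for $t\ge t_1$. It satisfies $\|\ln v_t-\ln\alpha_t\|_\infty\le(d+2)\theta\le\kappa$.

**Step 2: The weights.** Let $\gamma^\circ$ be $[u_b\odot\beta_b]$ with all entries below $2^{-16w}$ replaced by zero. Let $G_b$ be its support. The record stores $\gamma^\circ$ in $O(S\log w)$ bits. The decoder sets
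$$\bar\beta_b=\gamma^\circ/\bar u,\qquad\bar D_b=\operatorname{diag}\sqrt{\bar\beta_b/\bar u}.$$
For $t\in\{t_1,\dots,t_m\}$ it sets
$$\bar\beta_t=\Phi_{t,b}^\top\bar\beta_b,\qquad G_t=\{i:v_t(i)\bar\beta_t(i)\ge2^{-12w}\},\qquad\bar D_t=\Pi_t\operatorname{diag}\sqrt{\bar\beta_t/v_t}.$$
Here $\Pi_t$ denotes the coordinate projection onto $G_t$.

Let $r_t(i)$ be the posterior probability that $X_t=i$ and $X_b\notin G_b$. Outside $G_b$ we have $\gamma_b\le2^{1-16w}$, so $\sum_ir_t(i)\le2^{1-15w}$. Moreover,
$$v_t(i)\bar\beta_t(i)=(1\pm O(\kappa))\,(\gamma_t(i)-r_t(i)).$$
On $G_t$, it follows that $\gamma_t\ge2^{-12w-1}$, and hence $\bar\beta_t=(1\pm O(\kappa))\beta_t$. Outside $G_t$, it follows that $\gamma_t\le2^{1-12w}$. Consequently, for $t\in\{t_1,\dots,t_m,b\}$,
$$\Lambda_t:=\bar D_tD_t^{-1}\ \text{ equals }1\pm O(\kappa)\text{ on }G_t\text{ and }0\text{ elsewhere},\qquad\|(I-\Pi_t)\sqrt{\gamma_t}\|\le2^{-5w}\le\eta.\tag{5}$$

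A superscript $+$ will denote the pseudoinverse of a diagonal matrix. The second half of the anchor is the integer vector
$$\zeta=\operatorname{round}\big(\sqrt S\,\bar D_bx_b/\eta\big).$$
Its entries have $O(w)$ bits. It represents $y=\eta\bar D_b^+\zeta/\sqrt S$, and (5) gives
$$\|y-\alpha_b\|_b\le\|y-\Pi_bx_b\|_b+\|\Pi_b(x_b-\alpha_b)\|_b+\|(I-\Pi_b)\alpha_b\|_b\le3\eta.\tag{6}$$

**Step 3: One round of decoding.** In Steps 3–5, the subscript $i$ on $D,\bar D,\Pi,\Lambda$ stands for time $t_i$. The decoder constructs vectors $\hat x_i$ supported on $G_{t_i}$, starting from $\hat x_1=0$. Define
$$e_i=\bar D_i(x_{t_i}-\hat x_i),\qquad\xi_i=D_i(\alpha_{t_i}-\hat x_i).$$
The encoder can compute $e_i$, while $\xi_i$ is the true error. By (5) and Lemma 3.3,
$$\|\xi_i-\Lambda_i^+e_i\|=\|(I-\Pi_i)\sqrt{\gamma_{t_i}}+\Pi_iD_i(\alpha_{t_i}-x_{t_i})\|\le2\eta.\tag{7}$$

For $1\le i<m$, the record contains a sketch $\hat e_i$ from Lemma 3.5. Let $B=\Phi_{t_i,t_{i+1}}$ and $C=\Phi_{t_{i+1},b}$. The decoder advances its estimate and corrects it against the anchor:
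$$x'=B(\hat x_i+\bar D_i^+\hat e_i),\qquad\hat x_{i+1}=\Pi_{i+1}x'+(\bar D_{i+1}^+)^2C^\top\bar D_b^2\,(y-Cx').$$

Put $Q_B=Q_{t_i,t_{i+1}}$, $Q_C=Q_{t_{i+1},b}$ and $R=(\Lambda_{i+1}^+)^2Q_C^\top\Lambda_b^2$. Then $\|R\|\le2$. The error of $x'$ is
$$\xi':=D_{i+1}(\alpha_{t_{i+1}}-x')=Q_B(\xi_i-\Lambda_i^+\hat e_i).$$
Since $D_b(y-Cx')=D_b(y-\alpha_b)+Q_C\xi'$, we obtain
$$\xi_{i+1}=(\Pi_{i+1}-RQ_C)\,\xi'+(I-\Pi_{i+1})\sqrt{\gamma_{t_{i+1}}}-RD_b(y-\alpha_b).$$
By (5), (6) and (7), this gives
$$\|\xi_{i+1}-T(e_i-\hat e_i)\|=O(\eta),\qquad T:=(\Pi_{i+1}-RQ_C)\,Q_B\Lambda_i^+.\tag{8}$$

**Step 4: The Frobenius norm of $T$.** Decompose
$$\Pi_{i+1}-RQ_C=\Pi_{i+1}(I-Q_C^\top Q_C)+(\Pi_{i+1}Q_C^\top\Pi_b-R)\,Q_C+\Pi_{i+1}Q_C^\top(I-\Pi_b)\,Q_C.$$

For the first term, $0\preceq I-Q_C^\top Q_C\preceq I$ implies
$$\|(I-Q_C^\top Q_C)Q_B\|_F^2\le\operatorname{tr}\big(Q_B^\top(I-Q_C^\top Q_C)Q_B\big)=h(t_i,t_{i+1})-h(t_i,b)\le S\Delta/w.$$
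The last inequality uses $h(t_i,b)\ge h(t_0,b)$ and (1).

For the second term, (5) shows that each entry of $\Pi_{i+1}Q_C^\top\Pi_b-R$ is $O(\kappa)$ times the corresponding entry of $Q_C^\top$. Its squared Frobenius norm is thus $O(\kappa^2S)$.

For the third term, we use (3) and the fact that a joint probability is at most its marginal at time $b$:
$$\|\Pi_{i+1}Q_C^\top(I-\Pi_b)\|_F^2\le\sum_{l\in G_{t_{i+1}}}\frac{r_{t_{i+1}}(l)}{\gamma_{t_{i+1}}(l)}\le2^{2-3w}.$$

Altogether,
$$\|T\|_F^2=O(1+S\Delta/w).$$

**Step 5: Choosing the sketches.** Take a power of two $q=\Theta(1+S\Delta/w)$, with a sufficiently large constant. By Lemma 3.5 and Markov's inequality, with probability at least $1/2$ a sketch satisfies both
$$\|a\|^2\le20q\qquad\text{and}\qquad\|T(e_i-\hat e_i)\|\le\|e_i\|/4.$$
For such a sketch, (7) and (8) give
$$\|e_{i+1}\|\le\|e_i\|/2+O(\eta).\tag{9}$$

In each round the encoder draws $O(w)$ sketches. Among those with $\|a\|^2\le20q$, it keeps the one that minimizes $\|e_{i+1}\|$. With high probability, (9) then holds in every round.

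We have $\|e_1\|\le3$ and $m=6w$, so $\|e_m\|=O(\eta)$. By (7), $\|\xi_m\|=O(\eta)$, which is at most $w\eta=\eta_{d+1}$. Thus $(v_{t_m},\hat x_m)$ is a depth-$(d+1)$ source.

The sketches occupy $m\cdot O(q+w)=O(S\Delta+w^2)$ bits. Each trial and each decoding round takes $O(1)$ sweeps and $O(1)$ vectors, with the weights recomputed when needed. This proves (a).

**Step 6: Encoding an anchor.** Let primes now refer to the second record and anchor.

Both $\bar u$ and $\Phi_{b',b}\bar u'$ are within a factor $e^{\pm\kappa}$ of $\alpha_b$. So the logarithms of $\bar u$ and $[\Phi_{b',b}\bar u']$ differ by $O(\kappa/\theta)=O(w)$ grid units in each entry. Storing these differences recovers $\bar u$. Together with the first record, $\bar u$ determines $\bar D_b$.

Next, (6) and Lemma 3.3 give $\|\Phi_{b',b}y'-x_b\|_b\le(3w+1)\eta$. Therefore the integer vector
$$\zeta-\operatorname{round}\big(\sqrt S\,\bar D_b\Phi_{b',b}y'/\eta\big)$$
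has norm $O(w\sqrt S)$. Storing it recovers $\zeta$. Both difference vectors take $O(S\log w)$ bits, which proves (b). $\square$

### A.6 Proof of Theorem 3.7 and Corollary 3.8

Assume first that every randomized subroutine succeeds.

**Step 1: The recursion is valid.** We maintain the invariant that $p(s,b)\le k^*+1$ in every call with $s<b$. It holds at the root, and (2) passes it to each child.

For $k=-2$, every estimate exceeds $k$, so every jump has length one. Since $t-s>m$, line 2(a) always finds a value of $k$.

By (2), each block satisfies $p(t_{i-1},t_i)>k-1$, while $p(t_0,t)\le k^*+1$. Some block has length at most $(b-s)/m$, so (1) gives
$$k^*+1>k-1+\log_2(6w),\qquad\text{hence}\qquad k<k^*-\log_2w.\tag{10}$$
All values of $k$ lie in $[-2,3w]$, so the depth is at most $d_{\max}$. Theorem 3.6 therefore applies with $\Delta=k^*-k+2\in[1,4w]$. By induction, each call at depth $d$ has a depth-$d$ source and returns with its anchor unchanged.

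**Step 2: Accuracy.** Each time is output once, in decreasing order. By Lemma 3.3 and Appendix A.1, the $\ell_1$ error is at most $2^{2-2w}+2^{1-2w}\le2^{-w}$.

For Corollary 3.8, also retain $\beta_{r+1}$ and output $\beta_{r+1}(j)A_{r+1}(j,i)x_r(i)$ at the originally nonzero entries. Summing the absolute errors over $j$ and $i$ gives at most $\|\beta_r\odot(x_r-\alpha_r)\|_1$, so the same bound holds. The expected counts are sums of these outputs.

**Step 3: Space.** Let $3w=k_0>k_1>\dots>k_d\ge-2$ be the parameters of the calls on the stack. The records and anchor codes occupy
$$\sum_{j=1}^dO\big(S(k_{j-1}-k_j+2+\log w)+w^2\big)=O(Sw+w^3)$$
bits, because the differences telescope and $d\log_2w\le3w+2$. At most two anchors are explicit at any moment, and all calls share one workspace. The total is $O(S+w^2)$ words.

**Step 4: Each call has $O(w^2)$ children.** Suppose that line 2(a) selects $k$ at time $t$. We claim that $[s,t]$ splits into at most $m+1$ *pieces* with $p\le k+2$, separated by at most $m$ unit intervals. If $k=3w$, the whole interval is one piece. Otherwise the attempt with $k+1$ failed after at most $m$ successful jumps, and the claim follows from (2) and the failure rule.

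By (1), an interval with $p>k-1$ that lies inside a piece has more than $1/8$ of its length. An interval that lies in no piece contains one of the unit intervals. So $[s,t]$ contains at most $8(m+1)+m$ non-overlapping intervals with $p>k-1$.

Apply this bound at the first iteration that selects a given $k$. Every iteration selecting $k$ contributes such an interval, namely its first jump, and these intervals do not overlap. Each $k$ is thus selected $O(w)$ times, and there are $O(w)$ values of $k$.

**Step 5: Time.** For each child, we count sweeps of the parent's range $[s,b]$.

- Line 2(a) tries $O(w)$ values of $k$, with $O(w)$ jumps per value and $O(w)$ estimates per jump. By Lemma 3.4, this takes $O(w^6)$ sweeps.
- Building the record and coding the anchor take $O(w^2)$ sweeps.
- The child decodes its record $O(w^2)$ times, which takes $O(w^3)$ sweeps.

Line 3 adds $O(w)$ sweeps per call. Each call is therefore charged $O(w^8(b-s+1))$ steps. Calls at equal depth have disjoint ranges, and there are at most $w$ depths. The total is $O(Nw^9)$.

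**Step 6: Failure probability.** Before the first failure, there are $O(Nw^9)\le2^{2w}$ invocations of randomized subroutines. Each fails with conditional probability $O(2^{-4w})$. A union bound gives total failure probability at most $2^{-w}$. The algorithm halts if it exceeds its space or time bound, so these bounds hold on every run. $\square$

### A.7 Proof of Theorem 3.9

We use the same algorithm with $z_t$ in place of $\alpha_t$. Set $D_t=\bar D_t=\Pi_t=I$ and $n\equiv S$. A source is now just a vector $x$ with $\|x-z_s\|\le\eta_d$.

Sources, estimates and anchors are advanced by the affine recurrence. Differences of two trajectories then evolve by $Q_{s,t}=\Phi_{s,t}$, which is a contraction by assumption. So (1) holds, and Steps 1 and 3 of Appendix A.3 estimate $p$.

In Appendix A.5, we omit the coarse vector and the weights, and keep only $\zeta$ as the anchor. Equations (6) and (7) are immediate. Equation (8) holds with $R=Q_C^\top$ and $T=(I-Q_C^\top Q_C)Q_B$, and only the first term in Step 4 remains. We have $\|e_1\|\le3$ because $\|z_{t_1}\|\le1$. Step 5 and the encoding of $\zeta$ in Step 6 are unchanged.

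Appendix A.6 now applies, with line 3 outputting $x_r$ itself. The errors of the routines add up to $2^{-(c-O(1))w}$ in a sweep and are absorbed as in Appendix A.1. $\square$

### A.8 Proof of Proposition 3.10

**Step 1: The instance.** Let $L=10M$ and $r=\lfloor\log_LN\rfloor$. Cover an initial segment of at least $N/2$ times by blocks of length $L^r$. Subdivide them into nested blocks of lengths $L^j$ for $0\le j<r$. Give each covered time $t$ an independent uniform bit $o_t$.

For each $j<r$, create a two-state component. At the first time $t$ of a block of length $L^j$, its state becomes $o_t$. At other covered times, $o_t$ is added to its state modulo 2. At uncovered times its state is unchanged. These transitions and the initial states have weight 1, and all other weights are 0.

For $t\ge1$, the marginal $\gamma_t$ is uniform on $r$ states, so an approximation with error below $1/r$ determines it. At the last time of a block of length $L^j$ with $j<r$, it reveals the parity of that block.

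**Step 2: Most blocks must be read again.** We may assume that the algorithm takes fewer than $N^2$ steps. Fix its coins, indexed by step, so that it succeeds with probability at least $1/2$ over $o$.

For a block $I$, let $\nu(I)$ be the moment at which the marginal at its last time is output. Call an immediate sub-block $J$ of $I$ *read* if every $A_t$ with $t\in J$ is scanned between $\nu(I)$ and $\nu(J)$.

Fix $I$, a memory state and a step number, and run the algorithm from there on uniformly random $o$. Consider the $L-1$ sub-blocks other than the last. When the parity of an unread one is output, one of its bits has not been scanned in this run. Conditional on all scanned bits and on the bits of the sub-blocks already handled, the output is correct with probability at most $1/2$. So the probability that at least $L/2-1$ of these sub-blocks are unread, and all their outputs are correct, is at most $2^{1-5M}$.

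There are at most $N\cdot2^M\cdot N^2\le2^{4M}$ choices of block, memory state and step number. By a union bound, some input is answered correctly with at least half the sub-blocks of every block read.

**Step 3: Counting.** For the nested blocks containing a given time, the periods between $\nu(I)$ and $\nu(J)$ are disjoint. The scans counted at different levels are therefore distinct. Each of the $r$ levels contributes at least $N/4$ scans, for a total of $\Omega(N\log N/\log M)$.

Transposing the matrices and reversing their order gives the bound for chronological output. $\square$
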